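\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{\Alph{assump}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\htheta}{\widehat\theta}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Proof of Variance Reduction by Data Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation averages a loss over transformations that preserve the distribution of the data. Chen, Dobriban and Lee showed that the resulting estimator is asymptotically normal, and computed how much its covariance drops. Their proof invokes the limit theorem for M-estimators with Lipschitz losses, which rests on chaining and on a separate rate theorem. In this paper, we give a short, self-contained proof that needs neither. The supremum of the empirical process is controlled by integrating its gradient along one random segment, and Jensen's inequality carries the bound over to the augmented loss. We assume no additional smoothness or convexity. The proof covers every nonnegative loss, and more generally every case in which the augmented estimator is consistent. We show by an example that consistency, and hence the published statement, can fail for losses with no integrable lower bound.
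\end{abstract}

\noindent{\bf Keywords:} Data Augmentation, Empirical Risk Minimization, Asymptotic Normality, Morrey's Inequality, Variance Reduction

\section{Introduction}

Many learning problems have symmetries: a rotated photograph may be as plausible as the original, and carry the same label. Data augmentation uses this knowledge by training on transformed observations. \citet{cdl} modeled it as averaging the loss over a group. Their main theorem, \emph{Asymptotic normality for the augmented estimator} (their Section 4.2.3), measures the benefit exactly. The asymptotic covariance of the empirical risk minimizer drops by
\[
V^{-1}\,\E_X\big[\Cov_g\nabla L(\theta_0,gX)\big]\,V^{-1},
\]
where $L$ is the loss and $V$ is the Hessian of the population risk at its minimizer $\theta_0$.

The formula is easy to guess. However, the hypotheses are weak. The loss may be nonconvex, its local Lipschitz constant has only two moments, and it is assumed differentiable only at $\theta_0$. So one cannot Taylor expand the first-order condition. The original proof checks that the averaged loss inherits each hypothesis, and then cites Theorem 5.23 of \citet{vdv}. Nearly all of the difficulty lies in that citation.

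In this paper, we prove the whole result directly, including the part that was cited. Beyond basic calculus and integration theory, we use only the law of large numbers, the central limit theorem in $\R^p$, and Slutsky's lemma. Our contributions are the following:
\begin{enumerate}
\item We bound a weighted supremum of a random sum of Lipschitz functions by means of the fundamental theorem of calculus (Section~\ref{sec:max}). This replaces bracketing numbers, exponential inequalities and chaining.
\item We deduce one expansion of the empirical risk, valid at all scales near $\theta_0$ and inherited by the augmented risk. Completing a square then proves the theorem, with no preliminary rate of convergence (Section~\ref{sec:erm}).
\item We show that the published hypotheses do not always make the augmented estimator consistent (Section~\ref{sec:ex}). The theorem is false whenever consistency fails, and we prove it in all remaining cases.
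\end{enumerate}

\section{Some related work}

{\bf Theory of data augmentation.} The framework, the theorem, and the use of the law of total covariance to compute the gain are due to \citet{cdl}. \citet{lyle} use orbit averaging to study risk estimates and PAC-Bayes bounds. \citet{hoa} obtain limit laws without invariance for three times differentiable statistics, and show that augmentation can increase variance in other regimes.

\medskip\noindent
{\bf Nonsmooth M-estimation.} The standard proof of Theorem 5.23 of \citet{vdv} has two branches. One obtains the rate $n^{-1/2}$ by splitting the parameter space into dyadic shells (Theorem 5.52 and Corollary 5.53 there). The other linearizes the empirical process at that scale (Lemma 19.31). Both depend on bracketing bounds proved by chaining. The recent notes of \citet{sen} likewise develop chaining, a rate theorem and Donsker theorems before treating limit laws. \citet{hp} give much shorter arguments, but for convex criteria.

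Weighted remainder conditions go back to \citet{huber} and \citet{pollard}. Our last step, which compares the estimator with the minimizer of a quadratic, is taken from this tradition; see also \citet[Section 7]{nm}.

\medskip\noindent
{\bf Random Lipschitz functions.} \citet{jm} proved a central limit theorem for such functions under an entropy condition. \citet{zinn} recast it in terms of operators of type 2, and our Lemma~\ref{lem:max} is an inequality of that kind. Its ingredients are classical: Morrey's inequality \citep[Section 5.6]{evans}, and the type 2 property of $L^q$ for $2\le q<\infty$, which comes from Khintchine's inequality \citep{lt}. We reprove the forms we need, as well as the usual symmetrization inequality. Bounding random fields by Sobolev inequalities is also an established idea \citep[e.g.,][]{bednorz,yoshida}. Our contribution is to combine these tools, with a weight, into a short proof of the full limit theorem under two moments.

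\section{Setup for augmented ERM}\label{sec:setup}

Let $X,X_1,X_2,\ldots$ be i.i.d.\ with law $\P$ on a space $\mathcal X$. A compact group $G$, with Haar probability measure $\Q$, acts on $\mathcal X$ by a jointly measurable map. We assume \emph{exact invariance}: $gX=_dX$ for $\Q$-almost every $g$. The orbit average of a function $f$ is $\bar f(x)=\int f(gx)\,d\Q(g)$.

Let $\Theta\subseteq\R^p$ be open, and let $L(\theta,\cdot)$ be measurable and $\P$-integrable for each $\theta\in\Theta$. The population, empirical and augmented risks are
\[
R(\theta)=\E L(\theta,X),\qquad R_n(\theta)=\frac1n\sum_{i=1}^nL(\theta,X_i),\qquad \bar R_n(\theta)=\frac1n\sum_{i=1}^n\bar L(\theta,X_i).
\]
Let $\theta_0$, $\htheta_n$ and $\htheta_{n,G}$ be respective minimizers. As usual, the two estimators are assumed to exist and to be measurable. We write $|\cdot|$ for the Euclidean norm.

\medskip\noindent
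{\bf A transformed sample.} Draw $g_1,\ldots,g_n$ i.i.d.\ from $\Q$, independently of the data, and put $Y_i=g_iX_i$. Let $\E_g$ denote expectation over the group elements with the data held fixed. By Fubini's theorem,
\begin{equation}\label{eq:couple}
Y_1,\ldots,Y_n\text{ are i.i.d.\ with law }\P,\qquad \bar f(X_i)=\E_g f(Y_i).
\end{equation}
Thus $\E\bar f(X)=\E f(X)$ for integrable $f$. For square integrable vector-valued $f$, the law of total covariance for $f(Y_1)$ given $X_1$ reads
\begin{equation}\label{eq:cov}
\Cov\bar f(X)=\Cov f(X)-\E_X\Cov_g f(gX).
\end{equation}

\section{Theoretical results under exact invariance}

We first state a maximal inequality, and then apply it to the two estimators.

\subsection{Sums of Lipschitz functions}\label{sec:max}

For $F:\R^p\to\R$, define
\[
\|F\|_*=\sup_{h\in\R^p}\frac{|F(h)|}{(1+|h|)^2},\qquad
\|F\|=\Big(\int|F|^{2p}\,d\mu\Big)^{1/(2p)},\qquad
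d\mu(h)=\frac{dh}{(1+|h|)^{4p}}.
\]
Since $\int(1+|h|)^{-2p}dh<\infty$, both norms are finite for Lipschitz functions. Throughout, $C$ denotes a constant that depends only on $p$ and may change from line to line.

\begin{lemma}[Weighted maximal inequality]\label{lem:max}
Let $f_i:\R^p\to\R$ be $M_i$-Lipschitz, and let $\ep_1,\ldots,\ep_n$ be independent uniform signs. For every $0<\delta\le1$,
\[
\E\Big\|\sum_{i=1}^n\ep_if_i\Big\|_*^2\le C\sum_{i=1}^n\big(\delta^{-1}\|f_i\|^2+\delta M_i^2\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:max}.
\end{proof}

The parameter $\delta$ lets us exploit functions that are small even though their Lipschitz constants are not. Differentiability at a single point produces remainders of exactly this kind.

\subsection{ERM / M-estimators}\label{sec:erm}

The next two assumptions are those of \citet{cdl}, whose measurability and integrability requirements appear in Section~\ref{sec:setup}.

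\begin{assump}[Separation]\label{as:A}
For every $\eta>0$, we have $\inf_{\theta\in\Theta:\,|\theta-\theta_0|\ge\eta}R(\theta)>R(\theta_0)$.
\end{assump}

\begin{assump}[Regularity]\label{as:B}\leavevmode
\begin{enumerate}
\item $\Delta_n:=\sup_{\theta\in\Theta}|R_n(\theta)-R(\theta)|\to0$ in probability.
\item For almost every $x$, $L(\cdot,x)$ is differentiable at $\theta_0$, with gradient $\psi(x)$.
\item For almost every $x$, $L(\cdot,x)$ is $\dot L(x)$-Lipschitz on a fixed closed ball $B\subseteq\Theta$ of positive radius centered at $\theta_0$, where $\E\dot L(X)^2<\infty$.
\item $R$ has a second-order Taylor expansion at $\theta_0$, with nonsingular Hessian $V$.
\end{enumerate}
\end{assump}

Put $Z_n=n^{-1/2}\sum_i\psi(X_i)$. The error in linearizing $R_n-R$ at $\theta_0$, and its weighted supremum, are
\begin{align*}
W_n(h)&=n\big[(R_n-R)(\theta_0+h/\sqrt n)-(R_n-R)(\theta_0)\big]-h^\top Z_n,\\
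S_n&=\sup_{h:\ \theta_0+h/\sqrt n\in B}\ \frac{|W_n(h)|}{(1+|h|)^2}.
\end{align*}
Define $\bar Z_n$, $\bar W_n$ and $\bar S_n$ in the same way from $\bar\psi$ and $\bar R_n$.

\begin{lemma}[Linearization at all scales]\label{lem:lin}
Under parts 2 and 3 of Assumption~\ref{as:B}, we have $\E\psi(X)=0$, $\E|\psi(X)|^2<\infty$, and $\nabla\bar L(\theta_0,X)=\bar\psi(X)$ almost surely. Moreover,
\[
\E\bar S_n^2\le\E S_n^2\longrightarrow0.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lin}.
\end{proof}

The weight grows at the same rate as the quadratic part of the risk. The curvature of $R$ therefore absorbs the error at any consistent estimator, whatever its rate. This leads to the main result.

\begin{theorem}[Limit law and efficiency gain of augmented ERM]\label{thm:main}
Assume exact invariance and Assumptions~\ref{as:A} and~\ref{as:B}. Set
\[
\Sigma_0=V^{-1}\E[\psi(X)\psi(X)^\top]V^{-1},\qquad
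\Sigma_G=\Sigma_0-V^{-1}\E_X[\Cov_g\psi(gX)]V^{-1}.
\]
\begin{enumerate}
\item The ordinary estimator satisfies
\[
\sqrt n(\htheta_n-\theta_0)=-\frac{V^{-1}}{\sqrt n}\sum_{i=1}^n\nabla L(\theta_0,X_i)+o_p(1)\ \Rightarrow\ \N(0,\Sigma_0).
\]
\item The augmented estimator satisfies
\begin{equation}\label{eq:main}
\sqrt n(\htheta_{n,G}-\theta_0)=-\frac{V^{-1}}{\sqrt n}\sum_{i=1}^n\nabla\bar L(\theta_0,X_i)+o_p(1)\ \Rightarrow\ \N(0,\Sigma_G)
\end{equation}
if and only if $\htheta_{n,G}\to\theta_0$ in probability.
\item Consistency, and hence \eqref{eq:main}, holds if $L\ge0$. More generally, it holds if $L(\theta,x)\ge-b(x)$ for all $\theta,x$ and some $b\in L^1(\P)$. If $G$ is finite, it holds with no lower bound on $L$.
\end{enumerate}
Finally, $\Sigma_G\preceq\Sigma_0$, so the relative efficiency $\tr\Sigma_0/\tr\Sigma_G$ is at least one whenever it is defined.
\end{theorem}
\begin{proof}
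See Appendix~\ref{app:main}.
\end{proof}

\noindent
{\bf Comparison with the published statement.} We have corrected two misprints. The separation condition is printed with a supremum where an infimum is meant. The linear representations are printed without the minus sign, which the loss $(\theta-x)^2/2$ shows to be necessary.

There is one substantive difference. \citet{cdl} assert \eqref{eq:main} under Assumptions~\ref{as:A} and~\ref{as:B} alone, and Proposition~\ref{prop:ex} below shows that this is false in general. Part 2 establishes their conclusion in every instance where it is true.

\medskip\noindent
{\bf Strong and weak uniform laws.} The lower bound in part 3 is automatic if $\Delta_n\to0$ almost surely and $D(x)=\sup_\theta|L(\theta,x)-R(\theta)|$ is measurable. Indeed, then $D(X_n)\le n\Delta_n+(n-1)\Delta_{n-1}=o(n)$ almost surely. The second Borel--Cantelli lemma gives $\sum_n\P(D(X)>n)<\infty$, so $D$ is integrable, and $L\ge R(\theta_0)-D$.

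\section{An example with rotations in the plane}\label{sec:ex}

To transfer the uniform law of large numbers to $\bar L$, the original proof integrates an $o_p(1)$ quantity over $G$. For an infinite group, the integral need not be $o_p(1)$. The following example shows that this can affect the estimator itself.

Let $U$ be uniform on $(0,1]$, and let $K$ be independent of $U$, with $\P(K=k)=1/(k(k+1))$ for $k\ge1$. The point $X=K(\cos2\pi U,\sin2\pi U)$ is exactly invariant under $G=SO(2)$. The function $H(u)=1/(u\log(e/u))$ has infinite integral on $(0,1]$. So for each $k$ there is a finite $c_k$ such that $H_k=\min(H,c_k)$ has integral $k^{3/2}$. With $\tau(s)=(1-|s|)_+$, define
\[
L(\theta,X)=\min(\theta^2,1)-\tau(\theta-3K)\,H_K(U),\qquad\theta\in\Theta=\R.
\]

\begin{proposition}[Augmentation can destroy consistency]\label{prop:ex}
This loss satisfies Assumptions~\ref{as:A} and~\ref{as:B} with $\theta_0=0$, and both $R_n$ and $\bar R_n$ attain their minima. However, $\P(\htheta_{n,G}>2)\to1$.
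\end{proposition}
\begin{proof}
See Appendix~\ref{app:ex}. The proof of Theorem~\ref{thm:main} does not use this result.
\end{proof}

\section{Extension to approximate invariance}

Without exact invariance, $\E\bar L(\theta,X)$ has its own minimizer $\theta_G$ and Hessian $V_G$. In this setting, \citet[Section 6]{cdl} impose Assumptions~\ref{as:A} and~\ref{as:B} directly on $(\theta_G,\bar L)$. Part 1 of Theorem~\ref{thm:main} does not involve the group, so it applies to the loss $\bar L$ and gives
\[
\sqrt n(\htheta_{n,G}-\theta_G)\Rightarrow\N\big(0,\ V_G^{-1}\Cov[\nabla\bar L(\theta_G,X)]V_G^{-1}\big).
\]
This is the limit law behind their bias-variance tradeoff.

\appendix
\section{Proofs for results under exact invariance}

We translate the parameter so that $\theta_0=0$.

\subsection{Proof of Lemma~\ref{lem:max}}\label{app:max}

We may assume that the $f_i$ are smooth. Indeed, mollification approximates them uniformly, hence in both norms, without increasing their Lipschitz constants.

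We first bound the supremum by integrals. Let $U$ be uniform on the unit ball of $\R^p$. For $0<t\le1$, the law of $h+tU$ has density at most $Ct^{-p}(1+|h|)^{4p}$ with respect to $\mu$. So for any measurable $\phi$,
\[
\E|\phi(h+tU)|\le\big(\E|\phi(h+tU)|^{2p}\big)^{1/(2p)}\le Ct^{-1/2}(1+|h|)^2\|\phi\|.
\]
For smooth $F$, the fundamental theorem of calculus gives
\[
|F(h)|\le|F(h+\delta U)|+\sum_{j=1}^p\int_0^\delta|\partial_jF(h+tU)|\,dt.
\]
Taking expectations over $U$ and using $\int_0^\delta t^{-1/2}dt=2\sqrt\delta$, we obtain
\begin{equation}\label{eq:morrey}
\|F\|_*^2\le C\Big(\delta^{-1}\|F\|^2+\delta\sum_{j=1}^p\|\partial_jF\|^2\Big).
\end{equation}

We next average over the signs. For real $a_i$, we have $\E(\sum_i\ep_ia_i)^{2p}\le C(\sum_ia_i^2)^p$. To see this, expand the power: only monomials with all exponents even survive, and their expectations can only increase when the signs are replaced by independent standard Gaussians. Jensen's inequality and the triangle inequality in $L^p(\mu)$ now give
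\begin{equation}\label{eq:type}
\E\Big\|\sum_i\ep_i\phi_i\Big\|^2
\le\Big(\int\E\Big(\sum_i\ep_i\phi_i\Big)^{2p}d\mu\Big)^{1/p}
\le C\Big\|\sum_i\phi_i^2\Big\|_{L^p(\mu)}
\le C\sum_i\|\phi_i\|^2.
\end{equation}
Apply \eqref{eq:morrey} to $F=\sum_i\ep_if_i$, and then \eqref{eq:type} to $\phi_i=f_i$ and to $\phi_i=\partial_jf_i$. Since $\|\partial_jf_i\|\le CM_i$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

We have $|\psi|\le\dot L$ almost everywhere. Dominated convergence gives $\nabla R(0)=\E\psi(X)$, which vanishes because $0$ is an interior minimizer. By \eqref{eq:couple} and Fubini's theorem, almost every $x$ has two properties: parts 2 and 3 of Assumption~\ref{as:B} hold at $gx$ for $\Q$-almost every $g$, and $L(0,gx)$ and $\dot L(gx)$ are $\Q$-integrable. For such $x$, the function $\bar L(\cdot,x)$ is Lipschitz on $B$, and dominated convergence gives $\nabla\bar L(0,x)=\bar\psi(x)$. The suprema below are thus of continuous functions, and are measurable.

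Let $\pi$ be the nearest-point projection onto $B$, and put
\[
r(t,x)=L(\pi(t),x)-L(0,x)-\psi(x)^\top\pi(t),\qquad f_{n,x}(h)=\sqrt n\,r(h/\sqrt n,x).
\]
For almost every $x$, the function $f_{n,x}$ is $2\dot L(x)$-Lipschitz on $\R^p$ and satisfies $|f_{n,x}(h)|\le2\dot L(x)|h|$. It tends to zero pointwise, by differentiability at $0$. Dominated convergence, first in $h$ and then in $x$, shows that $\E\|f_{n,X}\|^2\to0$.

On $\sqrt nB$, we have $W_n(h)=n^{-1/2}\sum_i[f_{n,X_i}(h)-\E f_{n,X}(h)]$. Let $(X_i')$ be an independent copy of the sample. The differences $f_{n,X_i}-f_{n,X_i'}$ are independent and symmetric, so multiplying them by independent signs preserves their joint law. Jensen's inequality, the triangle inequality, and Lemma~\ref{lem:max} applied conditionally on the data give
\begin{align*}
\E S_n^2&\le\frac1n\,\E\Big\|\sum_i\ep_i(f_{n,X_i}-f_{n,X_i'})\Big\|_*^2
\le\frac4n\,\E\Big\|\sum_i\ep_if_{n,X_i}\Big\|_*^2\\
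&\le C\big(\delta^{-1}\E\|f_{n,X}\|^2+\delta\,\E\dot L(X)^2\big).
\end{align*}
Letting $n\to\infty$ and then $\delta\to0$ proves $\E S_n^2\to0$.

Finally, let a superscript $Y$ indicate a quantity computed from $Y_1,\ldots,Y_n$. By \eqref{eq:couple}, $\bar W_n=\E_gW_n^Y$. Hence $\bar S_n\le\E_gS_n^Y$, and $\E\bar S_n^2\le\E(S_n^Y)^2=\E S_n^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first prove part 2. Clearly \eqref{eq:main} implies consistency. Conversely, assume consistency. Since $0$ is an interior minimizer and $V$ is nonsingular, we have $R(t)-R(0)=\frac12t^\top Vt+o(|t|^2)$, and the least eigenvalue $\lambda$ of $V$ is positive. Let $q_n(h)=h^\top\bar Z_n+\frac12h^\top Vh$. By Lemma~\ref{lem:lin}, any random sequence $h_n=o_p(\sqrt n)$ satisfies
\[
n\big[\bar R_n(h_n/\sqrt n)-\bar R_n(0)\big]=q_n(h_n)+o_p(1)(1+|h_n|)^2
\]
on the event $h_n\in\sqrt nB$, whose probability tends to one.

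Apply this to $\widehat h_n=\sqrt n\,\htheta_{n,G}$ and to the minimizer $h_n^*=-V^{-1}\bar Z_n$ of $q_n$. By the central limit theorem and \eqref{eq:cov}, $h_n^*\Rightarrow\N(0,\Sigma_G)$, so $h_n^*=O_p(1)$. Write $d_n=|\widehat h_n-h_n^*|$. As $\htheta_{n,G}$ minimizes $\bar R_n$, subtracting the two expansions gives
\[
\tfrac\lambda2\,d_n^2\le q_n(\widehat h_n)-q_n(h_n^*)\le o_p(1)(1+d_n^2).
\]
Therefore $d_n=o_p(1)$, which proves \eqref{eq:main}.

For part 3, fix $\eta>0$ and let $T=\{\theta\in\Theta:|\theta|\ge\eta\}$. Choose $c$ with $R(0)<c<\inf_TR$. Since $\bar R_n(0)\to R(0)$ in probability, it suffices to show that $\inf_T\bar R_n\ge c-o_p(1)$. By part 1 of Assumption~\ref{as:B}, there are measurable sets $A_n\subseteq\mathcal X^n$, with probability tending to one, on which $\inf_TR_n\ge c$. If $L\ge0$, then
\[
\inf_T\bar R_n=\inf_T\E_gR_n^Y\ge c\,\E_g\mathbf 1\{(Y_1,\ldots,Y_n)\in A_n\}=c-o_p(1),
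\]
because the conditional probability is at most one and its mean tends to one. If $L\ge-b$, apply this argument to $L+b$, which has the same minimizers and satisfies the same assumptions. If $G$ is finite, then with probability tending to one all $|G|$ samples $(gX_1,\ldots,gX_n)$ lie in $A_n$, and on that event $\inf_T\bar R_n\ge c$.

Part 1 follows from parts 2 and 3 for the trivial group. The last claim holds because $\Cov_g\psi(gX)\succeq0$. \qed

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

The tents $\tau(\cdot-3k)$ have disjoint supports contained in $[2,\infty)$. Put $\xi_k(X)=\mathbf 1\{K=k\}H_k(U)$, so that $\E\xi_k=\sqrt k/(k+1)\le1/2$. For $|\theta|\le1$ we have $L(\theta,X)=R(\theta)=\theta^2$, and elsewhere $R\ge1/2$. This verifies Assumption~\ref{as:A} and parts 2--4 of Assumption~\ref{as:B}. Both empirical risks are continuous, vanish at $0$, and equal $1$ outside a compact set. Hence they attain their minima.

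For part 1 of Assumption~\ref{as:B}, note that
\[
\Delta_n=\sup_k\Big|\frac1n\sum_{i=1}^n\xi_k(X_i)-\E\xi_k\Big|.
\]
The function $H$ is continuous and decreasing, and $uH(u)\to0$ as $u\to0$. Thus $t\,\P(H(U)>t)\to0$ as $t\to\infty$. Replace each $\xi_k$ by $\min(\xi_k,n)$. With probability at least $1-n\P(H(U)>n)\to1$, no sample value changes. The means change by $o(1)$ uniformly in $k$, because each $\xi_k$ is bounded and $\E\xi_k\to0$ as $k\to\infty$. After truncation, the expected square of the supremum is at most the sum of the variances, and so at most
\[
\frac1n\sum_k\E\min(\xi_k,n)^2\le\frac1n\,\E\min(H(U),n)^2=\frac2n\int_0^nt\,\P(H(U)>t)\,dt\longrightarrow0.
\]
Hence $\Delta_n\to0$ in probability.

On the other hand, $\bar L(\theta,X)=\min(\theta^2,1)-\tau(\theta-3K)K^{3/2}$. Since $\P(K>t)\ge1/(t+1)$, with probability tending to one some $i\le n$ has $K_i>n^{2/3}$. On that event,
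\[
\bar R_n(3K_i)\le1-K_i^{3/2}/n<0,
\]
whereas $\bar R_n\ge0$ on $(-\infty,2]$. So every minimizer of $\bar R_n$ exceeds $2$. \qed

\end{document}
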